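# Escaping the Minimax Rate under Heavy-Tailed Rewards: Almost-Everywhere Optimal Regret for Linear Bandits and Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards have only a finite $(1+\epsilon)$-th moment, $\epsilon\in(0,1)$, the minimax regret of linear bandits and linear MDPs over $K$ episodes grows as $K^{\frac1{1+\epsilon}}$. The instance-dependent bounds of Huang, Zhong, Wang and Yang keep this exponent whenever the noise level is constant. We determine how far it can be lowered on a fixed instance. We give an algorithm, Heavy-Race, that retains the minimax exponent and yet, for *every* fixed decision set or linear MDP and *almost every* reward parameter, has regret $\tilde O(K^{\frac{1+\epsilon}{1+3\epsilon}})$. We prove that this exponent is optimal. For every larger exponent we find the sharp Hausdorff dimension of the set of parameters that force it; for the minimax exponent, the codimension is $1-\epsilon$. With finitely many actions, the optimal almost-everywhere exponent drops to $\frac{1-\epsilon}{1+\epsilon}$, with no gap, margin or coverage assumption. Finally, Heavy-OFUL provably misses the improvement: on the unit ball it can suffer the minimax rate at every nonzero parameter.

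## 1 Introduction

Heavy-tailed rewards make sequential learning polynomially harder. With only a $(1+\epsilon)$-th moment, the usual $\sqrt K$ regret becomes $K^{1/(1+\epsilon)}$, both for multi-armed bandits [3] and for linear bandits [2]. Huang et al. [1] extended the theory to linear MDPs. Their algorithms, Heavy-OFUL and Heavy-LSVI-UCB, have guarantees that scale with the central moments of the rewards. They conclude from their lower bound that learning the rewards eventually dominates the regret.

Later work improved the dependence on the dimension [4], the cost per round [5] and the robustness to corruption [6]. At a constant noise level, all of these bounds have the exponent $1/(1+\epsilon)$. The lower bounds that justify it, however, choose the instance after $K$ is given. They say nothing about an agent that stays in one environment. This leaves a basic question:

> *On how many fixed instances is the exponent $1/(1+\epsilon)$ necessary, and what replaces it on the others?*

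We answer both parts, up to logarithmic factors in $K$.

- **A smaller exponent almost everywhere.** Heavy-Race has a finite-time bound that adapts to the smoothness of the optimal value as a function of the reward parameter (Theorems 4.1 and 5.1). The bound is $\tilde O(K^{\frac1{1+\epsilon}})$ everywhere and $\tilde O(K^{\frac{1+\epsilon}{1+3\epsilon}})$ almost everywhere.
- **The exact size of the hard set.** Let $D$ be the dimension of the reward parameter and let $\kappa\in[\epsilon,1]$. The parameters at which Heavy-Race has exponent at least $\frac{1+\epsilon}{1+(2+\kappa)\epsilon}$ form a set of dimension at most $D-1+\kappa$. On one explicit decision set, no algorithm has a smaller dimension, for any $\kappa$ (Theorem 4.3).
- **Finitely many actions.** For linear MDPs with finitely many actions and arbitrary state spaces, the optimal almost-everywhere exponent is $\frac{1-\epsilon}{1+\epsilon}$ (Theorems 5.2 and 5.3).
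- **Where the gain is lost.** Heavy-OFUL does not obtain it (Theorem 4.4). No algorithm obtains it if decision sets may change arbitrarily (Proposition 4.5).

*Table 1: Regret exponents without gap assumptions. Each entry of the third column is attained for almost every parameter. For some model in that row, it is also unavoidable on a set of positive measure.*

| Setting | Previous [1, 2, 4] | Almost everywhere | At $\epsilon=\frac12$ |
|---|---|---|---|
| Bandits with changing decision sets | $\frac1{1+\epsilon}$ | $\frac1{1+\epsilon}$ | $2/3$ |
| Fixed decision set, or linear MDP | $\frac1{1+\epsilon}$ | $\frac{1+\epsilon}{1+3\epsilon}$ | $3/5$ |
| Linear MDP with finitely many actions | $\frac1{1+\epsilon}$ | $\frac{1-\epsilon}{1+\epsilon}$ | $1/3$ |

The first two rows coincide at $\epsilon=1$, so their separation is specific to infinite variance.

**Road Map.** Section 2 defines the models and Section 3 collects the tools. Sections 4 and 5 treat bandits and MDPs, and Section 6 concludes. The appendices contain related work and complete proofs.

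**Notations.** Put
$$p=1+\epsilon,\qquad q=1+\tfrac1\epsilon,\qquad \gamma=\tfrac12-\tfrac1q=\tfrac1p-\tfrac12,\qquad \alpha(\kappa)=\frac{q}{q+1+\kappa}=\frac{1+\epsilon}{1+(2+\kappa)\epsilon}.$$
Thus $\alpha(\epsilon)=\frac1{1+\epsilon}$, $\alpha(1)=\frac{1+\epsilon}{1+3\epsilon}$ and $1-\frac2q=\frac{1-\epsilon}{1+\epsilon}$. We write $P_W$ for the orthogonal projection onto $W$ and $\dim_{\rm H}$ for Hausdorff dimension.

The letter $L$ denotes a factor at most $(2D\log 2K)^{C_\epsilon}$, where $C_\epsilon$ depends only on $\epsilon$; its value may change between occurrences. The constants $c,C$ and those in $O(\cdot)$ and $\tilde O(\cdot)$ may depend on the instance, but not on $K$.

## 2 Preliminaries

### 2.1 Heavy-Tailed Linear Bandits

In round $k$ the agent picks $\phi_k$ from a compact subset $\mathcal D$ of the unit ball of $\mathbb R^d$. It observes $\langle\phi_k,\theta\rangle+\varepsilon_k$, where $\|\theta\|\le1$. Given the past and $\phi_k$, the noise has mean zero and $p$-th absolute moment at most one. The value of $\epsilon$ is known. This is the case of one state and $H=1$ in the next model.

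### 2.2 Linear MDPs with Heavy-Tailed Rewards

Episodes have $H$ steps, and the action space $\mathcal A$ is a compact metric space, possibly finite. The known feature map $\phi(s,a)\in\mathbb R^d$ is measurable in $s$, continuous in $a$, and has norm at most one. Transitions and rewards are
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad R_h=\langle\phi(s,a),\theta_h\rangle+\varepsilon_h .$$
The vector of total variations of the unknown $\mu_h$ has norm at most $\sqrt d$, and $\|\theta_h\|\le1$. Initial states are i.i.d. from an unknown law, for example a point mass. We call the features, transitions and initial law the *dynamics*. The reward parameter $\theta=(\theta_1,\dots,\theta_H)$ ranges over a product of balls $\Theta\subset\mathbb R^D$, where $D=dH$.

Given earlier episodes and the current state-action trajectory, each $\varepsilon_h$ has mean zero and $p$-th absolute moment at most one.

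Before episode $k$ the agent draws, possibly at random, a deterministic Markov policy. Let $X_k\in\mathbb R^D$ concatenate the $H$ features it visits, and let $x_k$ be the mean of $X_k$ under that policy. Let $\mathcal X$ be the closed convex hull of all such means. Define
$$J(w)=\max_{x\in\mathcal X}\langle x,w\rangle,\qquad g(x,w)=J(w)-\langle x,w\rangle,\qquad \mathrm{Regret}(K)=\sum_{k\le K}g(x_k,\theta).$$
This is the usual regret, averaged over the initial state. The optimal value $J$ is convex and $\sqrt H$-Lipschitz.

**Definition 2.1.** Fix the dynamics and an algorithm that is not given $K$. Its *exponent* at $\theta$ is
$$\mathrm{ex}(\theta)=\limsup_{K\to\infty}\frac{\log\sup_{\rm noise}\mathbb E\,\mathrm{Regret}(K)}{\log K}.$$
It is *$a$-slow at $\theta$* if there are reward laws under which, almost surely, $\mathrm{Regret}(K)\ge K^a/\mathrm{polylog}(K)$ for **all** large $K$. These laws must depend only on the step and the feature vector, and must have $p$-th central moment exactly one.

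Being $a$-slow implies $\mathrm{ex}(\theta)\ge a$. Since the central moment is constant, revealing it to the agent, as [1] does for bandits, gives no information.

**Remark 2.2.** For MDPs, [1] also bounds a moment of order strictly above $1+\epsilon$. We do not make that assumption, and our lower-bound instances do not satisfy it. When it holds, our upper bounds apply with a larger $\epsilon$ after rescaling the rewards.

## 3 Confidence Sets and Smoothness of the Optimal Value

Our only estimator is the adaptive Huber regression of [1].

**Lemma 3.1** ([1, Section 3]). *Let $y_t=\langle\psi_t,w\rangle+\varepsilon_t$ with predictable $\psi_t\in\mathbb R^n$ and conditionally centered noise. Suppose that $\|\psi_t\|$, $\|w\|$ and the conditional $L^p$ norm of $\varepsilon_t$ are at most a known $B\ge1$. Put $\Lambda_t=I+\sum_{i\le t}\psi_i\psi_i^\top$. Adaptive Huber regression returns $\hat w_t$ with $\|\hat w_t\|\le B$ such that, with probability $1-\delta$, for all $t\le N$,*
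$$\|\hat w_t-w\|_{\Lambda_t}\le\beta_t:=\mathrm{poly}\big(n,B,\log(N/\delta)\big)(1+t)^\gamma .$$

The original statement uses a weighted Gram matrix. With regularizer one and moment bound $B$, its weights are at most $\mathrm{poly}(B,\log(N/\delta))$, which gives the form above.

The cost of an estimation error depends on the smoothness of $J$. Define the seminorm $|u|=\max_{x\in\mathcal X}|\langle x,u\rangle|$ and the modulus
$$\omega_\theta(r)=\sup_{|u|\le r}\big[J(\theta+u)+J(\theta-u)-2J(\theta)\big].$$
Always $\omega_\theta(r)\le2r$, but a convex function can be this rough only on a small set. The next lemma is a version of known results of Alexandrov (see [19]) and of Buczolich and Seuret [9].

**Lemma 3.2.** *For almost every $\theta$, $\omega_\theta(r)=O(r^2)$ as $r\to0$. For $\kappa\in(0,1)$, the set $E_\kappa\subset\Theta$ on which $\omega_\theta(r)=O(r^{1+\kappa})$ fails has $\dim_{\rm H}E_\kappa\le D-1+\kappa$.*

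With finitely many actions, more is true. Write $Q_h^*=\langle\phi,w_h^*\rangle$ and $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. Let $\pi^*$ be greedy for $Q^*$, with state laws $d_h^*$. Let $W_h$ be the smallest subspace that almost surely contains its feature at step $h$.

**Lemma 3.3.** *If $\mathcal A$ is finite, almost every $\theta$ has the following two properties.*

1. *Under the uniform policy, the probability that some $\psi=\phi(s_h,a)-\phi(s_h,a')\neq0$ satisfies $|\langle\psi,w_h^*\rangle|\le\delta\|\psi\|$ is $O(\delta\log^2(1/\delta))$ as $\delta\to0$.*
2. *For some $c>0$, $\mathrm{gap}_h(s,a)\ge c\,\mathrm{dist}(\phi(s,a),W_h)$ for all $h,a$ and $d_h^*$-almost every $s$.*

Part 2 replaces a coverage assumption. The optimal policy may fail to explore some directions, but those directions need only be known to constant accuracy. Lemmas 3.2 and 3.3 are proved in Appendix B.

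## 4 Linear Bandits

### 4.1 Algorithm Description

Exploring for $r^{-q}$ rounds locates $\theta$ to accuracy about $r$. Each later round then costs about $\omega_\theta(r)$. The agent does not know $\omega_\theta$, so it cannot balance these costs in advance. Heavy-Race instead surrounds $\theta$ by a polytope and runs one learner per vertex. The disagreement among these learners bounds the regret, and it is computed from features alone, so heavy tails do not affect it.

We use the notation of Section 2.2 so that the description also covers MDPs. $\mathrm{Base}(v)$ is a learner for the *known* reward parameter $v$; in a bandit it plays a maximizer of $\langle\phi,v\rangle$. Let $n_v$ count its episodes and let $S_v$ be the sum of their $X_k$.

**Confidence polytope.** Apply Lemma 3.1 to the features $X_k$ and total rewards of a block of episodes, obtaining $\hat\theta,\Lambda,\beta$. Set
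$$A=\Lambda/\beta^2+I/(4H^2),\qquad V=\{\hat\theta\pm\sqrt{2D}\,A^{-1/2}e_i:\ i\le D\}.\tag{1}$$

**Track$(V)$.** Start $\mathrm{Base}(v)$ for each $v\in V$. Give each episode to the learner with the largest index $(\langle S_v,v\rangle+L_0\sqrt{n_v})/n_v$. The index is infinite when $n_v=0$, and $L_0$ is set in Appendix C.

**Explore and Optimize.** Both maintain $\Lambda=I+\sum X_kX_k^\top$ over their own episodes, and restart Track whenever $\det\Lambda$ has doubled. At each start, Explore uses $V=\{\pm\Lambda^{-1/2}e_i\}$. Optimize uses the polytope (1) of its own episodes.

> **Algorithm 1: Heavy-Race.** For $N=2,4,8,\dots$, run the following from scratch and cut it off after $N$ episodes.
> 1. Set $m=\lceil\sqrt N\rceil$.
> 2. If $m>N^{1/p}$, run Optimize for the rest of the epoch.
> 3. Run Explore for $m$ episodes and form their polytope $V$.
> 4. *Race.* Start $\mathrm{Base}(v)$ for each $v\in V$ and run these learners in turn. After each sweep compute $G=\max_{v,v'\in V}\langle S_v-S_{v'},v\rangle$.
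> 5. Once $G>m$, double $m$ and return to line 2.

### 4.2 Regret Analysis

**Theorem 4.1.** *For every instance and every $K$, Heavy-Race satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le L\cdot\min\Big\{K^{\frac1{1+\epsilon}},\ \sqrt K+\inf_{r>0}\big(r^{-q}+K\omega_\theta(r)\big)\Big\}.$$

*Proof.* A race costs at most $Lm$, and it never ends once $m$ exceeds $L$ times the second expression. Appendix C gives the details. ∎

**Corollary 4.2.** *For every decision set, Heavy-Race has expected regret $\tilde O(K^{\frac{1+\epsilon}{1+3\epsilon}})$ at almost every $\theta$. For every $\kappa\in[\epsilon,1]$,*
$$\dim_{\rm H}\{\theta:\mathrm{ex}(\theta)\ge\alpha(\kappa)\}\le D-1+\kappa .$$

*Proof.* Suppose $\omega_\theta(r)=O(r^{1+\kappa'})$ with $\kappa'\le1$. The choice $r=K^{-1/(q+1+\kappa')}$ gives regret $\tilde O(K^{\alpha(\kappa')})$, since $\alpha(\kappa')>1/2$. Lemma 3.2 now gives the first claim. The displayed set lies in $E_{\kappa'}$ for every $\kappa'\in(\kappa,1)$, which gives the second claim for $\kappa<1$. The case $\kappa=1$ is trivial. ∎

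Our main lower bound shows that this whole curve is sharp.

**Theorem 4.3.** *For every $d\ge3$ there is one decision set with the following property. For every algorithm and every $\kappa\in[\epsilon,1]$,*
$$\dim_{\rm H}\{\theta:\text{the algorithm is }\alpha(\kappa)\text{-slow at }\theta\}\ge D-1+\kappa .$$
*For $\kappa=1$ this set contains a set of positive Lebesgue measure.*

*Proof.* We place the curvature of $J$ on Cantor sets, and hide each digit of the parameter in ever rarer outliers of a single reward law. The construction is in Appendix E. ∎

On the unit ball, $J=\|\cdot\|$ and $\omega_\theta(r)\le r^2/\|\theta\|$. Theorem 4.1 therefore gives regret at most $L(K/\|\theta\|)^{\frac{1+\epsilon}{1+3\epsilon}}$ for all $K$. No sharper analysis of Heavy-OFUL can match this.

**Theorem 4.4.** *Let $\mathcal D$ be the unit ball, $d\ge2$ and $\theta\ne0$, and let the noise be uniform on $\{\pm1\}$. Run Heavy-OFUL as tuned in [1], with horizon $K$ and confidence level $\delta\in[1/K,1/2]$. For large $K$, with probability at least $1-1/K$, its regret is at least $K^{\frac1{1+\epsilon}}/\mathrm{polylog}(K)$.*

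The bandit model of [1] also allows decision sets to change with time. In that generality its exponent cannot be improved.

**Proposition 4.5.** *For $d\ge3$ there is a deterministic sequence of decision sets for which every algorithm is $\frac1{1+\epsilon}$-slow on a set of parameters of positive measure.*

These two results are proved in Appendices F and E.4, respectively.

## 5 Linear MDPs

### 5.1 Algorithm Description

To run Heavy-Race in an MDP, let $\mathrm{Base}(v)$ be LSVI-UCB [7], fed the noiseless rewards $\langle\phi,v_h\rangle$. Nothing else changes.

With finitely many actions, a near-optimal policy already explores every direction that must be known accurately. A simpler method takes advantage of this.

> **Algorithm 2: Heavy-Greedy.** Start from any policy $\hat\pi$. For $N=2,4,8,\dots$, set $\hat V_{H+1}=0$, and for $h=H,\dots,1$:
> 1. Play $m=\lceil N^{1-2/q}\rceil$ episodes with uniformly random actions, then $N$ episodes of $\hat\pi$.
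> 2. On each batch separately, regress $R_h+\hat V_{h+1}(s_{h+1})$ on $\phi(s_h,a_h)$ using Lemma 3.1 with $\delta=N^{-2}$.
> 3. Let $\hat w_h$ be a point in both confidence ellipsoids, or $0$ if there is none. Let $\hat V_h(s)$ be $\max_a\langle\phi(s,a),\hat w_h\rangle$ clipped to $[-H,H]$.
>
> At the end of the epoch, replace $\hat\pi$ by the greedy policy for $(\hat w_h)_h$.

### 5.2 Regret Bound

**Theorem 5.1.** *Theorem 4.1 and Corollary 4.2 hold for all linear MDP dynamics, with $D=dH$. For every $d\ge3$ and $H\ge1$, there are dynamics for which the conclusion of Theorem 4.3 holds.*

*Proof.* Appendices C and E are written in this generality. ∎

The MDP lower bound in [1] is worded for one instance and all $K$, but its proof uses the horizon-dependent instances of [2]. The case $\kappa=\epsilon$ above supplies that order of quantifiers for the dependence on $K$, up to logarithms. It also shows that such instances are exceptional.

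**Theorem 5.2.** *For all dynamics with finitely many actions and almost every $\theta$, Heavy-Greedy has expected regret $\tilde O(K^{\frac{1-\epsilon}{1+\epsilon}})$.*

*Proof.* The greedy episodes estimate $w_h^*$ on $W_h$ to accuracy $\tilde O(N^{-1/q})$. By Lemma 3.3, the loss is quadratic in this error. Appendix D contains the argument. ∎

**Theorem 5.3.** *For every $d\ge3$ and $H\ge1$ there are dynamics with two actions for which every algorithm is $\frac{1-\epsilon}{1+\epsilon}$-slow on a set of parameters of positive measure.*

*Proof.* This uses the noise construction of Theorem 4.3; see Appendix E.4. ∎

For $\epsilon>1/3$, Theorem 5.2 gives regret $o(\sqrt K)$, even though the rewards may have infinite variance and the transitions are unknown.

## 6 Conclusion

In a fixed environment, the exponent $1/(1+\epsilon)$ is needed only on a set of codimension at least $1-\epsilon$, and this codimension is attained. Almost everywhere the exponent improves to $\frac{1+\epsilon}{1+3\epsilon}$, or to $\frac{1-\epsilon}{1+\epsilon}$ with finitely many actions, and in general no further. Our optimality claims concern the dependence on $K$. We have not optimized the powers of $d$ and $H$. The almost-everywhere bounds have instance-dependent constants, and we claim no worst-case guarantee for Heavy-Greedy.

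## References

[1] J. Huang, H. Zhong, L. Wang, L. F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: Minimax optimal and instance-dependent regret bounds. NeurIPS, 2023.

[2] H. Shao, X. Yu, I. King, M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.

[3] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.

[4] A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.

[5] J. Wang, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. arXiv:2503.00419.

[6] N. Tani, F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596.

[7] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

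[8] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[9] Z. Buczolich, S. Seuret. Multifractal properties of typical convex functions. arXiv:1704.02816.

[10] P. Rusmevichientong, J. N. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.

[11] Y. Abbasi-Yadkori, A. Antos, C. Szepesvári. Forced-exploration based algorithms for playing in stochastic linear bandits. COLT workshop, 2009.

[12] V. Dani, T. P. Hayes, S. M. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[13] R. Wang, S. S. Du, L. F. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.

[14] A. Goldenshluger, A. Zeevi. A linear response bandit problem. Stochastic Systems, 2013.

[15] B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.

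[16] M. Papini et al. Reinforcement learning in linear MDPs: Constant regret and representation selection. NeurIPS, 2021.

[17] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[18] A. Antos, G. Lugosi. Strong minimax lower bounds for learning. Machine Learning, 1998.

[19] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[20] K. Falconer. *Fractal Geometry*. Wiley, 1990.

## A Related Work

**Heavy-tailed rewards in bandits and RL.** The closest results are [1, 2, 4]. The geometry-dependent bound of [4] changes the factor in front of $K^{1/(1+\epsilon)}$. Logarithmic bounds such as those of [3] need a positive minimum gap, which may fail when there are infinitely many states or actions. Hiding a change of mean in a rare outlier is the standard device of [2, 3]. Forcing a rate on one instance through infinitely many random digits follows the idea of individual lower bounds [18].

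**Smoothness and forced exploration.** Under light tails, forced exploration attains $\sqrt K$ regret when the optimal value is smooth [10, 11], which matches the minimax exponent. We use the same quadratic-loss principle. Polytope confidence sets come from [12], and Explore is in the spirit of reward-free exploration [13]. That optimism can be suboptimal on individual instances was shown for finitely many arms in [17].

**Margin and coverage conditions.** Heavy-Greedy borrows from [14] the combination of a coarse forced-sample estimate with a fine on-policy estimate. Fast rates have previously been derived from margin assumptions [14], or from assumptions that optimal features span the relevant space [15, 16]. Lemma 3.3 provides substitutes for both at almost every parameter.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Define $\omega'_\theta$ like $\omega_\theta$, but with the Euclidean norm. The function $J$ depends only on the projection onto $\mathrm{span}\,\mathcal X$, where $|\cdot|$ is a norm. Hence $\omega_\theta(r)\le\omega'_\theta(Cr)$. Alexandrov's theorem states that a convex function has a second-order Taylor expansion almost everywhere. This proves the first claim.

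Tile $[-1,1]^D$ by cubes of side $r=2^{-j}$. For a center $z$, put
$$\Delta(z)=\sum_{i\le D}\big[J(z+2Dre_i)+J(z-2Dre_i)-2J(z)\big]\ge0 .$$
Along a grid line in direction $e_i$, the $i$-th terms telescope to $O(1)$ first differences, each of size $O(r)$. There are $O(r^{1-D})$ lines, so $\sum_z\Delta(z)=O(r^{2-D})$.

Subtract from $J$ an affine function supporting it at $z$. By convexity, the result lies in $[0,\Delta(z)]$ on the $\ell_1$ ball of radius $2Dr$ around $z$. That ball contains $\theta\pm u$ whenever $\theta$ is in the cube of $z$ and $\|u\|\le r$. Second differences are unaffected by the subtraction, so $\omega'_\theta(r)\le2\Delta(z)$.

If $\theta\in E_\kappa$, monotonicity gives $\omega'_\theta(r)>r^{1+\kappa}$ for infinitely many dyadic $r$. At level $j$, only $O(2^{j(D-1+\kappa)})$ cubes can contain a point with this property. For $t>D-1+\kappa$, the $t$-th powers of their diameters are summable over all levels. Thus $E_\kappa$ has zero $t$-dimensional Hausdorff measure. ∎

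### B.2 Proof of Lemma 3.3

**Part 1.** The vector $w_h^*-\theta_h$ depends only on $\theta_{h+1},\dots,\theta_H$. For fixed $\psi\ne0$, the stated inequality therefore confines $\theta_h$ to a slab of width $2\delta$. By Fubini's theorem, the probability in question has integral $O(\delta)$ over $\Theta$. At $\delta=2^{-j}$ it exceeds $j^22^{-j}$ only on a set of measure $O(j^{-2})$. Borel–Cantelli and monotonicity in $\delta$ finish this part.

**Part 2.** First, only countably many subspaces occur as $W_h$ when $\theta$ varies. Indeed, if $\dim W_h=n$, then $n$ independent step-$h$ features of $\pi^*$ span $W_h$ with positive probability. Every trajectory law has density at most $|\mathcal A|^H$ with respect to that of the uniform policy. So $W_h$ is an atom of the law of the span of $n$ independent uniform-policy features. That law does not depend on $\theta$ and has countably many atoms.

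For a subspace $W\subset\mathbb R^D$, let $M_W$ be the closed set of $\theta$ that minimize $J$ on $\theta+W^\perp$. Its intersection with each such slice is convex, so the boundary of that intersection is null in the slice. By Fubini's theorem, almost every $\theta\in M_W$ admits $c>0$ with
$$J(\theta+u)=J(\theta)\qquad\text{for all }u\in W^\perp,\ \|u\|\le c.\tag{2}$$
This is trivial if $W^\perp=\{0\}$.

Now take $W=W_1\times\dots\times W_H$. The mean feature of $\pi^*$ lies in $W$, so $\theta\in M_W$. There are countably many possible $W$, hence (2) holds for almost every $\theta$.

Let $u$ in (2) be supported on block $h$. Consider the policy that follows $\pi^*$, except that at step $h$ it maximizes $Q_h^*+\langle\phi,u_h\rangle$. Its value under $\theta+u$ is
$$J(\theta)+\mathbb E_{d_h^*}\max_a\big[\langle\phi(s,a),u_h\rangle-\mathrm{gap}_h(s,a)\big].$$
The maximum is almost surely nonnegative, as the action $\pi_h^*(s)$ shows. By (2) it is almost surely zero. Letting $u_h$ range over a countable dense subset of the radius-$c$ ball of $W_h^\perp$ proves the claim. ∎

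## C Proof of the Regret Bound for Heavy-Race

Fix an epoch of length $N$ and let $\delta=1/(4DN^3)$.

### C.1 High-Probability Events

**Lemma C.1.** *$\mathrm{Base}(v)$ can be chosen so that, with probability $1-\delta$, for every $n\le N$ its first $n$ episodes satisfy*
$$\sum_k g(x_k,v)\le L\|v\|\sqrt n,\qquad\Big\|\sum_k(X_k-x_k)\Big\|\le L\sqrt n .$$

*Proof.* Theorem 3.1 of [7] concerns linear MDPs with finitely many actions, rewards in $[0,1]$, features of norm at most one and parameters of norm at most $\sqrt d$. With probability $1-\delta'$, it bounds the $n$-episode regret of LSVI-UCB by an absolute constant times $d^{3/2}H^2\sqrt n\log(2dHn/\delta')$.

We may assume $\|v\|=1$. Apply that theorem with rewards $(1+\langle\phi,v_h\rangle)/2$ and features $(\phi,1)/\sqrt2$, padded to dimension $2d$. Restart at doubling times to cover every $n$. Azuma's inequality passes from realized initial states to their average, and also proves the second bound.

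If $\mathcal A$ is infinite, fix a dense sequence $(a_i)$ and partition the unit ball into finitely many cells of diameter at most $1/N$. Use the cells as actions: a cell plays the first $a_i$ whose feature lies in it, or $a_1$ if there is none. Every feature is within $2/N$ of an available one. Each $Q_h^*$ is linear in $\phi$ with coefficient norm at most $L$, so the optimal value falls by at most $L/N$. ∎

An epoch starts at most $2DN$ learners and $N$ regressions. With probability at least $1-N^{-2}$, Lemmas C.1 and 3.1 (with $B=H$) hold for all of them. We work on this event.

In (1) we have $\|\hat\theta-\theta\|_A\le\sqrt2$, hence $\|A^{1/2}(\theta-\hat\theta)\|_1\le\sqrt{2D}$. For a polytope built from at most $m$ episodes, it follows that
$$\theta\in\mathrm{conv}\,V,\qquad\|v\|\le L,\qquad\|v-\theta\|_\Lambda\le Lm^\gamma\qquad(v\in V).\tag{3}$$
Choose $L_0$ so that Lemma C.1 gives $\langle S_v,v\rangle\ge n_vJ(v)-L_0\sqrt{n_v}$ for every learner.

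### C.2 Explore and Optimize

In Track, the index of $v$ is always at least $J(v)$. A selected learner therefore has index at least $\max_VJ$. Apply this at the last selection of each learner and sum over $V$. Writing $v_k$ for the learner used in episode $k$, after $n$ episodes we obtain
$$\sum_k\langle X_k,v_k\rangle\ge n\max_{v\in V}J(v)-L\sqrt n.\tag{4}$$

Consider $m$ episodes of Explore or Optimize. Track is restarted at most $D\log_2(1+mH)$ times. Let $\bar\Lambda_k$ be the matrix at the last start before episode $k$. The determinant comparison and elliptical potential lemmas [8, Lemmas 12 and 11] give
$$\sum_k\|X_k\|_{\bar\Lambda_k^{-1}}\le\sqrt2\sum_k\|X_k\|_{\Lambda_{k-1}^{-1}}\le L\sqrt m.\tag{5}$$

**Optimize.** By (3) and convexity, $\max_VJ\ge J(\theta)$. Also $\langle X_k,v_k-\theta\rangle\le Lm^\gamma\|X_k\|_{\bar\Lambda_k^{-1}}$. Combining (4), (5) and Lemma C.1, the regret of Optimize is at most $Lm^{\gamma+1/2}=Lm^{1/p}$.

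**Explore.** Here $\langle X_k,v_k\rangle\le\|X_k\|_{\bar\Lambda_k^{-1}}$, while
$$\max_VJ=\max_{x\in\mathcal X}\|\bar\Lambda_k^{-1/2}x\|_\infty\ge D^{-1/2}\max_{x\in\mathcal X}\|x\|_{\Lambda_m^{-1}} .$$
By (4) and (5), $\max_x\|x\|_{\Lambda_m^{-1}}\le L/\sqrt m$. With (3) and Cauchy–Schwarz, the polytope in line 3 satisfies
$$|v-\theta|\le Lm^{-1/q}\qquad(v\in V).\tag{6}$$

### C.3 The Race

After $n$ sweeps, let $\bar x_v\in\mathcal X$ be the average of the $x_k$ of learner $v$. Lemma C.1 gives $n\,g(\bar x_v,v)\le L\sqrt n$, and therefore
$$\Big|G-n\max_{v,v'}g(\bar x_{v'},v)\Big|\le L\sqrt n.\tag{7}$$

**A race is cheap.** The function $g(x,\cdot)$ is convex and $\theta\in\mathrm{conv}\,V$. The regret of $n$ sweeps is thus
$$n\sum_{v'}g(\bar x_{v'},\theta)\le2D(G+L\sqrt n).$$
Before the last sweep $G\le m$, and $m\ge\sqrt N$. Lines 3 to 5 therefore cost at most $Lm$ in total.

**A race with a large budget never ends.** Let $x^*$ be optimal for $\theta$ and put $f=g(x^*,\cdot)\ge0$. Then
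$$f(\theta+u)\le f(\theta+u)+f(\theta-u)\le\omega_\theta(|u|).$$
The second difference $g(x,v)+g(x,2v'-v)-2g(x,v')$ does not depend on $x$. Comparing $x=\bar x_{v'}$ with $x=x^*$ and using $g\ge0$ gives
$$g(\bar x_{v'},v)\le2g(\bar x_{v'},v')+f(v)+f(2v'-v).$$
Fix $r>0$. If $m\ge Lr^{-q}$, then (6) places both $v$ and $2v'-v$ within distance $r$ of $\theta$ in the seminorm. By (7), $G\le2N\omega_\theta(r)+L\sqrt N$. So the race never ends when
$$m\ge M:=L\big(r^{-q}+N\omega_\theta(r)+\sqrt N\big).$$

**Summing up.** Budgets double, and every budget used in line 3 is at most $\min\{2M,N^{1/p}\}$. Optimize is called only if $N^{1/p}\le2M$. The epoch therefore has regret at most $L\min\{M,N^{1/p}\}$, and the failure event adds at most $2H/N$ in expectation. The first $K$ episodes meet at most $\log_2(2K)$ epochs, each with $N\le2K$. Summing over them proves the bound. ∎

## D Proof of Theorem 5.2

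Fix $\theta$ as in Lemma 3.3 and let $N\to\infty$. The statements below hold together with probability $1-O(N^{-2})$.

The function $\hat V_{h+1}$ is fixed before the data for step $h$ are collected. Lemma 3.1 thus applies with target $w_h=\theta_h+\int\hat V_{h+1}\,d\mu_h$. Put $\xi_h=\hat w_h-w_h^*$. Let $U_h\supset W_h$ be the smallest subspace that almost surely contains the step-$h$ feature of the uniform policy.

We repeatedly use one observation. If $W$ is the smallest subspace carrying a random feature $\phi$, then equivalence of norms gives
$$\|P_Wy\|\le C\,\mathbb E|\langle\phi,y\rangle|\qquad\text{for all }y.\tag{8}$$

**Step 1: coarse accuracy.** By Hoeffding's inequality, the uniform batch has Gram matrix $\succeq cmP_{U_h}$. Hence $\|P_{U_h}(\hat w_h-w_h)\|=\tilde O(m^{-1/q})$.

Under the uniform policy, $|\hat V_{h+1}-V_{h+1}^*|\le\|P_{U_{h+1}}\xi_{h+1}\|$ almost surely. Also $\langle\phi,w_h-w_h^*\rangle=\mathbb P_h(\hat V_{h+1}-V^*_{h+1})$. By (8) and backward induction, $\|P_{U_h}\xi_h\|=o(1)$.

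**Step 2: the greedy policy covers $W_h$.** At a state $s$, let $\hat a$ be the greedy action, $\hat\phi$ its feature, and $\phi^*$ the feature of $\pi^*$. Since $\hat a$ maximizes the estimate,
$$\mathrm{gap}_h(s,\hat a)=\langle\phi^*-\hat\phi,w_h^*\rangle\le\langle\hat\phi-\phi^*,\xi_h\rangle.\tag{9}$$
By Step 1, the right side is $o(1)\|\hat\phi-\phi^*\|$. The law $d_h^*$ has bounded density with respect to the state law of the uniform policy. Lemma 3.3(1) therefore shows that $\hat\phi\ne\phi^*$ with $d_h^*$-probability $o(1)$. Transitions depend only on features, so the two policies can be coupled to visit the same features with probability $1-o(1)$.

Apply this to the policy from the previous epoch, and keep only the sampled features that lie in $W_h$. Hoeffding's inequality shows that the greedy batch has Gram matrix $\succeq cNP_{W_h}$. Consequently $\|P_{W_h}(\hat w_h-w_h)\|=\tilde O(N^{-1/q})$.

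**Step 3: fine accuracy.** Put $\delta_h=\|P_{W_h}\xi_h\|$. For $d_h^*$-almost every $s$ and every $a$, Step 1 and Lemma 3.3(2) give
$$|\langle(I-P_{W_h})\phi(s,a),\xi_h\rangle|\le\tfrac12\mathrm{gap}_h(s,a).\tag{10}$$
Thus every action has estimated value at most $V_h^*(s)+\delta_h$, and the optimal action has estimated value at least $V_h^*(s)-\delta_h$. So $|\hat V_h-V_h^*|\le\delta_h$ almost surely under $d_h^*$. Applying (8) under $\pi^*$ yields $\delta_h\le\tilde O(N^{-1/q})+C\delta_{h+1}$, where $\delta_{H+1}=0$. Hence $\delta_h=\tilde O(N^{-1/q})$.

**Step 4: the loss is quadratic.** By (9) and (10), $\mathrm{gap}_h(s,\hat a)\le2\delta_h\|\hat\phi-\phi^*\|$. Lemma 3.3(1) then gives
$$\mathbb E_{d_h^*}\mathrm{gap}_h(s,\hat a)=\tilde O(N^{-2/q}).$$
For the new greedy policy $\hat\pi$, let $\Delta_h=\mathbb E_{d_h^*}[V_h^*-V_h^{\hat\pi}]$ and $y=\int(V_{h+1}^*-V_{h+1}^{\hat\pi})\,d\mu_h$. We have $\|y\|\le C$. The variable $\langle\phi^*,y\rangle$ is nonnegative with mean $\Delta_{h+1}$, so (8) gives $\|P_{W_h}y\|\le C\Delta_{h+1}$. Using Lemma 3.3(2) for the part of $\hat\phi$ outside $W_h$,
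$$\Delta_h=\mathbb E_{d_h^*}\big[\mathrm{gap}_h(s,\hat a)+\langle\hat\phi,y\rangle\big]\le C\,\mathbb E_{d_h^*}\mathrm{gap}_h(s,\hat a)+C\Delta_{h+1}.$$
Therefore $\Delta_1=\tilde O(N^{-2/q})$. Each epoch has expected regret $\tilde O(N^{1-2/q})$, including its uniform episodes. Summing over epochs proves the theorem. ∎

## E Proofs of the Lower Bounds

### E.1 One Reward Law That Is Hard at Every Scale

**Lemma E.1.** *Let $j_0\ge2$ and $m_j\to m$. Suppose that $|m_j-m_{j-1}|\le\delta_j$ and $0<\delta_j\le1/(3j^2)$ for $j>j_0$, and that $\eta_j=(j^2\delta_j)^q$ is summable. There are laws $Q_j$, $j\ge j_0$, and $Q$ such that:*

- *$Q_j$ is a measurable function of $(m_i,\delta_i)_{i\le j}$;*
- *$Q$ has mean $m$ and $p$-th central moment exactly one;*
- *$\mathrm{TV}(Q,Q_j)\le\sum_{i>j}\eta_i$.*

*Proof.* We construct $Q_j$ with mean $m_j$ and $p$-th central moment $1-j_0/j$. Let $Q_{j_0}$ be the point mass at $m_{j_0}$, and set
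$$Q_j=(1-\eta_j)Q_{j-1}+\eta_j\,\mathrm{Unif}\Big\{m_{j-1}+\frac{m_j-m_{j-1}}{\eta_j}\pm t\Big\}.$$
Its mean is $m_j$ for every $t\ge0$. Note that $(\nu+\delta)^p\le\nu^p+3\delta$ for $\nu\le1$ and $\delta\le1/3$. At $t=0$, Minkowski's inequality therefore bounds the central moment by
$$1-\frac{j_0}{j-1}+3\delta_j+\delta_j^p\eta_j^{1-p}\le1-\frac{j_0}{j-1}+\frac2{j^2}\le1-\frac{j_0}j,$$
where we used $q(p-1)=p$. The moment is continuous, strictly increasing and unbounded in $t$, so exactly one $t$ gives the required value.

Since $\mathrm{TV}(Q_j,Q_{j-1})\le\eta_j$, the laws converge in total variation to some $Q$, at the stated rate. Bounded $p$-th moments give uniform integrability, so $Q$ has mean $m$. Fatou's lemma shows that its central moment is at most one. The inequality $Q\ge(1-\sum_{i>j}\eta_i)Q_j$ shows that it is at least one. ∎

### E.2 The Hard Instances

Fix $\kappa\in[\epsilon,1]$, put $\rho=2^{-1/\kappa}$, and fix an interval $I=[u_0,u_0+\ell]\subset[0,1]$. With independent fair bits $\zeta_i$, let
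$$z=u_0+\ell(1-\rho)\sum_{i\ge1}\zeta_i\rho^{i-1},$$
and let $z_j$ be the same expression truncated after $j$ bits. The law of $z$ is a Cantor measure of dimension $\kappa$, and is uniform on $I$ when $\kappa=1$.

Let $\lambda$ be a nonatomic probability measure on $[0,1]$ that, on a neighborhood of $I$, is a positive multiple of this law. Let $F$ be its distribution function. Then $F(z)=F(u_0)+\lambda(I)\sum_i\zeta_i2^{-i}$, and the following hold.

- **(a)** $|z-z_j|\le\rho^j$ and $|F(z)-F(z_j)|\le2^{-j}$.
- **(b)** Given the first $j$ bits, $F(z)$ is uniform on an interval of length $\lambda(I)2^{-j}$.
- **(c)** $\lambda([z-r,z+r])\le Cr^\kappa$. Indeed, level-$j$ cells have length $\ell\rho^j$, disjoint interiors and mass at most $\rho^{j\kappa}$.

For a Borel set $B$, put $\Gamma(B,z)=\int_{B\triangle[0,z]}|y-z|\,d\lambda(y)$. If $B\triangle[0,z]$ has mass $u$, then by (c) half of that mass lies at distance at least $cu^{1/\kappa}$ from $z$. Hence
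$$\Gamma(B,z)\ge c\,|\lambda(B)-F(z)|^{1+1/\kappa}.\tag{11}$$

**Features.** There is one state, and the actions $a\in[0,1]$ have features
$$\phi(a)=\tfrac1{\sqrt3}\Big(F(a),\ -\int_0^ay\,d\lambda(y),\ 1,\ 0,\dots,0\Big).$$
This is a linear MDP with $\mu_h=\sqrt3e_3$.

**Prior.** Let $\Psi(z)=\int_0^z(z-y)\,d\lambda(y)$. The first three coordinates of $\theta_1$ are $(bz,\ b,\ b'-b\Psi(z))$, with independent $b\sim\mathrm{Unif}[\frac18,\frac14]$ and $b'\sim\mathrm{Unif}[\frac14,\frac12]$. The other $D-3$ coordinates are independent of these and uniform on a cube small enough that $\theta\in\Theta$. This parametrization is bi-Lipschitz, so the prior $\Pi$ satisfies
$$\Pi(\text{any ball of radius }r)\le Cr^{D-1+\kappa}.\tag{12}$$

The first-step mean reward of action $a$ is
$$m(a,z)=\big(b'-b\,\Gamma([0,a],z)\big)/\sqrt3,\qquad\text{so}\qquad|\partial_zm(a,z)|\le|F(a)-F(z)|.$$
Later steps have $\pm1$ noise. They carry no information about $z$ and add nonnegative regret, so we count first-step regret only.

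**Noise.** For each action, apply Lemma E.1 with $m_j=m(a,z_j)$, a large constant $j_0$, and
$$\delta_j=\rho^{j-1}\big(|F(a)-F(z_{j-1})|+2^{1-j}\big).$$
The first-step reward has law $Q(a)$. The law $Q_j(a)$ does not depend on bits after the $j$-th. By (a),
$$\mathrm{TV}(Q(a),Q_j(a))\le Cj^{2q}\rho^{jq}\big(|F(a)-F(z)|^q+2^{-jq}\big).\tag{13}$$

**Reference run.** The *level-$j$ reference run* feeds the algorithm rewards from $Q_j$, while regret is still measured under $\theta$. Its actions are independent of the later bits. By (b), each episode has $|F(a_k)-F(z)|<\eta2^{-j}$ with probability at most $C\eta$. Markov's inequality and (11) show that, with probability at least $1-C\eta$,
$$\text{the reference regret over }T\text{ episodes is at least }cT(\eta2^{-j})^{1+1/\kappa}.\tag{14}$$

### E.3 Proof of Theorem 4.3 and Its MDP Version

For large $j$, set
$$R_j=\rho^{-jq}j^{-2q-2},\qquad T_j=\big\lceil R_j2^{j(1+1/\kappa)}\big\rceil .$$
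Since $\kappa\ge\epsilon$, we have $q\ge1+1/\kappa$. This has two consequences. First, $T_j2^{-jq}\le2R_j$. Second, by (11), $|F(a)-F(z)|^q$ is at most a constant times the regret of $a$. So, apart from a small baseline, information about the later bits must be paid for in regret.

Couple the true run with the level-$j$ reference run. Use the same internal randomness, and couple rewards maximally while the runs agree. Stop after episode $T_j$, or earlier just before drawing the reward of an action that raises the regret above $R_j$. By (13), the runs separate before this time with probability at most
$$Cj^{2q}\rho^{jq}\big(R_j+T_j2^{-jq}\big)=O(j^{-2}).$$
If the true regret at time $T_j$ is at most $R_j$ and the runs have not separated, their regrets are equal. Taking $\eta=j^{-2}$ in (14) therefore gives
$$\Pr\big(\mathrm{Regret}(T_j)<cR_jj^{-2q}\big)=O(j^{-2}),$$
where the probability includes the prior. By Borel–Cantelli, almost surely this event occurs only finitely often.

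Regret is nondecreasing, and $T_{j+1}^{\alpha(\kappa)}\le C\rho^{-jq}$ because $2=\rho^{-\kappa}$. Hence, almost surely,
$$\mathrm{Regret}(K)\ge K^{\alpha(\kappa)}/(\log K)^{4q+3}\qquad\text{for all large }K.$$
By Fubini's theorem, the algorithm is $\alpha(\kappa)$-slow at $\Pi$-almost every $\theta$. By (12) and the mass distribution principle [20], these parameters have dimension at least $D-1+\kappa$. For $\kappa=1$, $\Pi$ has a density, so they have positive measure.

It remains to use one decision set for all $\kappa$. Let $(\kappa_i)_{i\ge1}$ be dense in $[\epsilon,1]$ and include both endpoints. Let $\lambda$ give weight $2^{-i}$ to the dimension-$\kappa_i$ measure on $I_i=[4^{-i},2\cdot4^{-i}]$. The argument above applies to each $i$. An algorithm that is $\alpha(\kappa_i)$-slow is also $\alpha(\kappa)$-slow when $\kappa_i\le\kappa$. Taking the supremum over such $i$ completes the proof. ∎

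### E.4 Proofs of Theorem 5.3 and Proposition 4.5

Let $\lambda$ be Lebesgue measure on $I=[0,1]$, so that $\kappa=1$ and $\rho=1/2$. Use the prior of Appendix E.2, which now has a density.

**Theorem 5.3.** At each step the state $y$ is drawn afresh from $\lambda$. The actions $a\in\{0,1\}$ have features $(a,-ay,1,0,\dots,0)/\sqrt3$, and $\mu_h=\sqrt3\lambda e_3$. A policy that plays action $1$ on $B$ has first-step regret $b\,\Gamma(B,z)/\sqrt3$. Thus (14) holds with $\lambda(B_k)$ in place of $F(a_k)$.

Mean rewards are $1$-Lipschitz in $z$, so we apply Lemma E.1 with $\delta_j=2^{1-j}$. Over $T_j=\lceil2^{jq}j^{-2q-2}\rceil$ episodes, the true and reference runs separate with probability $O(j^{-2})$. By (14) with $\eta=j^{-2}$, with probability $1-O(j^{-2})$,
$$\mathrm{Regret}(T_j)\ge cT_j4^{-j}j^{-4}\ge T_j^{1-2/q}/\mathrm{polylog}(T_j).$$
Borel–Cantelli, monotonicity and Fubini's theorem finish the proof as in Appendix E.3. ∎

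**Proposition 4.5.** Use the decision sets $\mathcal D_k=\{k^{-1/q}\phi(a):a\in[0,1]\}$. In round $k$, apply Lemma E.1 to the scaled means with $\delta_j=k^{-1/q}2^{1-j}$. The feature vector determines $k$, so the reward law is a function of the feature. The total variation distance in round $k$ is at most $Cj^{2q}2^{-jq}/k$.

For the horizon $T=2^i$, take $j=\lceil2\log_2i\rceil$. The runs separate with probability at most $Cj^{2q}i^{1-2q}=O(i^{-2})$. All gaps are multiplied by at least $T^{-1/q}$, so (14) with $\eta=i^{-2}$ gives regret at least $cT^{1/p}i^{-8}$ with probability $1-O(i^{-2})$. Conclude as before. ∎

## F Proof of Theorem 4.4

We first recall the algorithm of [1] on this instance. Its estimate $\theta_t$ minimizes, over the unit ball,
$$\frac d2\|w\|^2+\sum_{i\le t}\ell_{\tau_i}\Big(\frac{R_i-\langle\phi_i,w\rangle}{\sigma_i}\Big),$$
where $\ell_\tau$ is the Huber loss. With $H_t=dI+\sum_{i\le t}\sigma_i^{-2}\phi_i\phi_i^\top$, it plays optimistically over $\mathcal C_t=\{w:\|w-\theta_t\|_{H_t}\le\beta_t\}$. The weights are predictable, and for large $K$ the tuning satisfies
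$$1\le\sigma_t\le L,\qquad\tau_t\ge t^\gamma/L,\qquad t^\gamma\le\beta_t\le Lt^\gamma .$$

**The estimate is far inside its confidence set.** All residuals are at most $3$ in absolute value, so the loss is quadratic in all but $L$ rounds. The gradient at $\theta_t$ is therefore
$$H_t(\theta_t-\theta)+d\,\theta-\sum_{i\le t}\sigma_i^{-2}\varepsilon_i\phi_i+y_t,\qquad\|y_t\|\le L.$$
Its inner product with $\theta_t-\theta$ is nonpositive by optimality. The self-normalized bound [8, Theorem 1] shows that the sum has $H_t^{-1}$-norm at most $L$ for all $t\le K$, with probability $1-1/K$. On that event, $\|\theta_t-\theta\|_{H_t}\le L\le\beta_t/2$ for $K/2\le t\le K$.

**Optimism forces exploration.** Let $\lambda_*$ be the least eigenvalue of $H_K$. For such $t$, the set $\mathcal C_t$ contains a segment centered at $\theta$ of half-length $\beta_t/(2\sqrt{\lambda_*})$. One endpoint has squared norm at least $\|\theta\|^2+\beta_t^2/(4\lambda_*)$. On the ball, the optimistic value is the largest norm in $\mathcal C_t$. Consequently
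$$\|\theta\|+c\min\{1,K^{2\gamma}/\lambda_*\}\le\max_{w\in\mathcal C_t}\|w\|\le\|\theta\|+2\beta_t\|\phi_{t+1}\|_{H_t^{-1}}.$$
Summing over $K/2\le t<K$ and using the elliptical potential lemma gives
$$cK\min\{1,K^{2\gamma}/\lambda_*\}\le LK^{\gamma+1/2}.$$
Since $\gamma+1/2=1/p<1$, this implies $\lambda_*\ge K^{1/p}/L$ for large $K$.

**Exploration costs regret.** Let $u\perp\theta$ be a unit vector. Every $\phi$ in the ball satisfies $\langle\phi,u\rangle^2\le2(1-\langle\phi,\theta\rangle/\|\theta\|)$. Hence
$$\lambda_*\le u^\top H_Ku\le d+2\,\mathrm{Regret}(K)/\|\theta\|,$$
which proves the theorem. ∎
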